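\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Feynman rules on ultrametric trees, and the loop expansion\\
to all orders for a lattice spin glass in a weak source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-range Ising spin glass with $N$ spins per site, built from one
Sherrington--Kirkpatrick Hamiltonian per lattice edge, is considered in any
fixed dimension, at zero field and at any positive temperature below the
mean-field critical one. It is coupled to a replica symmetry breaking source
given by Parisi's solution, of fixed but arbitrarily small strength. The
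replica loop expansion is proved to be the asymptotic $1/N$ expansion of all
correlation functions of the local overlaps, to all orders and uniformly in
the volume. When the source is replaced by a weak infinite-range coupling,
the equation of state is obtained to all orders and the free energy to one
loop.
\end{abstract}

\begin{center}{\bf R\'esum\'e}\end{center}

Pour un verre de spins d'Ising de port\'ee finie \`a $N$ spins par site, en
champ nul, soumis \`a une faible source brisant la sym\'etrie des
r\'epliques, on d\'emontre que le d\'eveloppement en boucles autour de la
solution de Parisi est asymptotique \`a tous les ordres en $1/N$,
uniform\'ement en volume.

\bigskip

The field theory of the spin glass phase is a loop expansion around Parisi's
solution. Its fields carry two replica indices, its propagators four, and
every index is summed over a set with $n=0$ elements. The propagators and the
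first corrections were worked out near the critical temperature \cite{DKT}.
De~Dominicis, Carlucci and Temesv\'ari \cite{DCT} showed that the block
diagonalization of \cite{TDK} is a Replica Fourier Transform (RFT), and
proposed this transform as the way to the Feynman rules of the glassy phase.
Formal loop calculations have continued since \cite{CPR,Tem,VKL}. They leave
open whether the graphs describe an actual system of spins. There is no
integral to which Laplace's method applies, and the multiplicities are
negative. Moreover, in an infinite lattice large fluctuations always occur
somewhere.

We prove here that the graphs do describe such a system, to all orders, in any
fixed dimension and throughout the phase of continuous replica symmetry
breaking (RSB) at zero field and positive temperature. The model has $N$ spins
per site and a positive semidefinite variance profile, and $1/N$ counts the
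loops. The estimates are uniform in the volume, so the thermodynamic limit may
be taken first. The massless modes are regularized by an RSB source of fixed
strength $\varepsilon>0$, which may be arbitrarily small. It plays the role of
the magnetic field in a spin-wave expansion. We also treat an ordinary
Hamiltonian, with a weak infinite-range coupling in place of the source. Its
order parameter obeys the loop-corrected equation of state, and its free
energy is given to order $1/N$ by the one-loop formula.

Section 1 defines the model and the replica sums, and section 2 states the
rules and the two theorems. In section 3 the RFT gives a bound on the
propagator that is uniform in the number of RSB steps. Section 4, the main
step, shows that large fields are exponentially rare at each site, whatever
happens far away. The Dyson equations are derived and solved in section 5, and
the equation of state is treated in section 6.

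The closest rigorous results known to us are of two kinds. Gaussian overlap
fluctuations are established for mean-field models in the replica symmetric
phase \cite{Tbook,KN}. In the glassy phase, lattice models are known to
converge to mean-field theory, that is, to the zero-loop term, in the Kac limit
\cite{FT} and in large dimension \cite{EA,ALMP}. We use Guerra's interpolation
\cite{Gue}, Talagrand's bound for two coupled replicas and his cavity
interpolation \cite{Tal,Tbook}, and Lopatto's theorem on the support of the
Parisi measure \cite{Lop}. Section 4 makes Talagrand's argument local in space
by a device modelled on Widman's hole-filling in elliptic regularity.
Generating an asymptotic series by integration by parts is classical for
ferromagnets \cite{BFLLS}.

\section{Replica sums on a tree}

\subsection{Parisi's solution}

Fix $\beta>1$. For a probability measure $\zeta$ on $[0,1]$ write
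$\zeta(r)=\zeta([0,r])$. Let $q(m)=\inf\{r:\zeta(r)>m\}$ for $m<1$, and
$q(m)=1$ for $m\ge1$. With primes on $\Phi$ denoting derivatives in $h$, let
\begin{gather*}
\partial_r\Phi+\tfrac{\beta^2}{2}\big(\Phi''+\zeta(r)\Phi'^2\big)=0,\qquad
\Phi(1,h)=\log 2\cosh h,\\
dX_r=\beta^2\zeta(r)\Phi'(r,X_r)\,dr+\beta\,dB_r,\qquad X_0=0 .
\end{gather*}
The $h$-derivatives of $\Phi=\Phi_\zeta$ are bounded uniformly in $\zeta$ and
depend continuously on $\zeta$. The process $\Phi'(r,X_r)$ is a martingale.
Put $\Gamma_\zeta(r)=\E\,\Phi'(r,X_r)^2$. It\^o's formula gives
\begin{equation}
\Gamma_\zeta'(r)=\beta^2\E\,\Phi''(r,X_r)^2,\qquad
\Phi''(r,X_r)=\E\Big[\cosh^{-2}X_1+\beta^2\!\int_r^1\!\zeta\,\Phi''^2\,\Big|\,X_r\Big].
\label{ito}
\end{equation}
The Parisi functional is
\[
\cP(\zeta)=\Phi_\zeta(0,0)-\theta(\zeta),\qquad
\theta(\zeta)=\frac{\beta^2}4\Big(1-\int_0^1q^2\,dm\Big).
\]
It has a unique minimizer $\mu$ \cite{AC}. By \cite[Theorem 1.1]{Lop},
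\emph{the support of $\mu$ is an interval $[0,q_*]$ with $0<q_*<1$, and the only
atom of $\mu$ is at $q_*$}. Write $\Gamma=\Gamma_\mu$, extended to $[-1,1]$ as an
odd function. Optimality gives $\Gamma(r)=r$ on $[0,q_*]$.

\begin{lemma}\label{lip}
The function $\Gamma$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
It suffices to show that $\Gamma''\le0$ on $(q_*,1)$. There
$\Gamma''=\beta^4\E[4S^4-6S^6]$, with $S=1/\cosh X_r$. The density of $X_r$ is
$f(h)\cosh h$, where $f$ is even and nonincreasing in $|h|$. Indeed, for a step
function $\zeta$, $f$ is obtained by Gaussian convolutions and multiplications
by negative powers of $e^{\Phi}$, and the property passes to the limit (compare
\cite[section 4]{Lop}). Chebyshev's correlation inequality then gives
$\E S^6/\E S^4\ge\int\cosh^{-5}/\int\cosh^{-3}=3/4>2/3$.
\end{proof}

\subsection{The lattice model}

Put $N$ Ising spins at each site $x$ of $(\mathbb Z/L\mathbb Z)^d$, where
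$d\ge1$ and $L\ge3$. For two configurations, and an edge $e=\{x,y\}$, set
\[
Q_x^{ab}=\frac1N\sum_{i\in x}\sigma_i^a\sigma_i^b,\qquad Q_e=\tfrac12(Q_x+Q_y).
\]
Each edge carries an independent Sherrington--Kirkpatrick (SK) Hamiltonian
$H_e$ on the $2N$ spins at its ends. It is centered Gaussian, with
\[
\E H_e(\sigma^a)H_e(\sigma^b)=\frac{\beta^2N}{2d}(Q_e^{ab})^2 .
\]
The total covariance is $\frac12\beta^2N\,Q\cdot KQ$, where $K$ has the symbol
$\widehat K(\vec p)=d^{-1}\sum_j\cos^2(p_j/2)\in[0,1]$.

The source is built on a Ruelle cascade, with leaves $\alpha$ whose overlap
$\alpha\wedge\alpha'$ is uniform on $[0,1]$. For spins $i$ at $x$, let
$h_i(\alpha)$ be independent centered Gaussian fields with covariance
$\beta^2\varepsilon_x\,q(\alpha\wedge\alpha')$. The Gibbs weight of
$(\sigma,\alpha)$ is the cascade weight multiplied by
\begin{equation}
\exp\Big(\sum_e\sqrt{t_e}\,H_e(\sigma)+\sum_i\sigma_ih_i(\alpha)\Big),
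\qquad \varepsilon_x=1-\frac1{2d}\sum_{e\ni x}t_e .
\label{model}
\end{equation}
Except in section 4, all $t_e$ equal $t$, and $\varepsilon=1-t$. The array
$q_{ab}=q(\alpha^a\wedge\alpha^b)$ of a family of replicas is called its
\emph{tree}. We write $\nu$ for the average over replicas and disorder, and
$\av{\cdot}$ for the same average \emph{conditioned on the tree}.

We need three standard facts. For finite cascades see \cite[chapter 14]{Tbook}
and \cite[chapters 2--4]{Pan}. They extend by continuity at fixed $N$ and $L$;
see also \cite[sections 3--5]{CM}.

\begin{itemize}
\item[(i)] Let $T_{m,S}f(h)=m^{-1}\log\E e^{mf(h+g)}$, where $g$ is centered
Gaussian with covariance $S$; for $m=0$ this is the plain average. If a
nondecreasing path $\Pi$ of covariances has jumps $S_j$ at the
\emph{parameters} $m_1<m_2<\cdots$, put
$[f]_\Pi=T_{m_1,S_1}T_{m_2,S_2}\cdots f(0)$. For Lipschitz $f$ this is Lipschitz
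in $\Pi$ for the norm $\int|\Pi|\,dm+|\Pi(1)|$, and so extends to all paths. It
is the expected logarithm of the cascade average of $e^{f(h(\alpha))}$, the jump
at $m=1$ being averaged inside the logarithm. The free energy is
$\cF=\E[f]_\Pi$, where $f(h)$ is the logarithm of the partition function in the
field $h$ and $\Pi=\beta^2\,{\rm diag}(\varepsilon)\,q$.

\item[(ii)] The law of the tree does not depend on the couplings or on the
strengths of the source, and it obeys the Ghirlanda--Guerra identities. Given
the tree and the $H_e$, the replicas are generated as follows. Let $F(r,h)$
solve
\[
\partial_rF+\frac{\beta^2}2\sum_i\varepsilon_i
\big(\partial_i^2F+\zeta(\partial_iF)^2\big)=0,\qquad F(1,\cdot)=f .
\]
Run $dh_i=\beta^2\varepsilon_i\zeta\,\partial_iF\,dr+\beta\sqrt{\varepsilon_i}\,dB_i$
from $0$. Replicas $a,b$ use the same noise until time $q_{ab}$ and independent
noises afterwards. Finally draw each $\sigma^a$ from the Gibbs measure in the
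field $h^a(1)$. This defines $\av{\cdot}$ for every tree. The law of a subfamily
of replicas depends only on its own subtree.

\item[(iii)] If the covariance of the Hamiltonian between replicas $a,b$ has
derivative $c_{ab}$ in a parameter $\lambda$, then
\begin{equation}
\partial_\lambda\cF=\tfrac12\nu(c_{11}-c_{12}),\qquad
\partial_\lambda\av f=\tfrac12\Big\langle f\sum_a\sum_bc_{ab}\Big\rangle .
\label{diff}
\end{equation}
Here $c_{aa}$ is computed with $\Pi(1)$, and the sums are those defined next.
\end{itemize}

\subsection{Sums over zero replicas}

Under an average involving a finite set $I$ of replicas, define
\[
\sum_a g(a)=\sum_{a\in I}g(a)-|I|\,g(a_{\rm new}),
\]
where $a_{\rm new}$ is a fresh replica, which joins $I$ in any inner sum. Such
sums commute, by exchangeability, and a $k$-fold sum has total variation bounded
in terms of $k$ and $|I|$. The Ghirlanda--Guerra identities say that, given the
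tree of $I$ and $b\in I$,
\begin{equation}
\sum_a1=0,\qquad \sum_a1\{a=b\text{ or }q_{ab}>r\}=\zeta(r),\qquad
\sum_a1\{a=b\}=1 .
\label{boxes}
\end{equation}
These are the sizes of Parisi's boxes at $n=0$. They do not depend on $I$.
Together with (ii), this shows that passive replicas do not affect a sum.

Capital letters $A,B,E$ denote unordered pairs of distinct replicas, and
$\sum_A=\frac12\sum_{a\ne b}$. A \emph{4-replica matrix} $M^{A;B}$ is a bounded
function of the tree of $A\cup B$ and of the coincidences among its labels. The
norm $\|M\|$ is the essential supremum. These matrices form a Banach algebra
under $(MM')^{A;B}=\sum_EM^{A;E}M'^{E;B}$, with $\|MM'\|\le C\|M\|\,\|M'\|$.

\section{Feynman rules}

For $A=\{a,b\}$ put
\[
z_i^A=\sigma_i^a\sigma_i^b-q_A,\qquad D_x^A=Q_x^A-q_A,\qquad D_e^A=Q_e^A-q_A .
\]
Let $\E_0$ be the average $\av{\cdot}$ for one spin at $t=0$, that is, for one
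spin in Parisi's theory. The \emph{vertices} $W_k^{A_1\dots A_k}$ are the joint
cumulants of $z^{A_1},\dots,z^{A_k}$ under $\E_0$. Thus
$W_1^A=\Gamma_\zeta(q_A)-q_A$. Set
\[
\chi=W_2,\qquad \cK=t\beta^2K,\qquad \Xi=(1-\cK\chi)^{-1},\qquad G=\cK\,\Xi .
\]
Here $\cK$ acts on sites and $\chi$ on pairs. The inverse is constructed in
section 3.

A \emph{graph} has $n$ labelled external points $(x_j,A_j)$ of degree one, and
vertices of degree $k=1$ or $k\ge3$. Every component must contain an external
point. Its value is obtained as follows.

\begin{itemize}
\item[(i)] A vertex of degree $k$ is placed at a site and gives $NW_k$.
\item[(ii)] A line gives $G/N$ between two vertices, $\Xi/N$ between an external
point and a vertex, and $\chi\,\Xi/N$ between two external points.
\item[(iii)] Sites of vertices are summed over the lattice, and their pairs are
summed as in section 1.3. The result is divided by the usual symmetry factor.
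\end{itemize}

The \emph{order} of a graph is its number of lines minus its number of vertices
of degree at least three. There are finitely many graphs of each order.

The main case is $\zeta=\mu$, where $W_1=0$. For later use we allow $\zeta$ to
depend on $N$, subject to
\begin{equation}
\zeta_N\to\mu\ \text{ weakly},\qquad
b_N:=\sup_{s\in{\rm supp}\,\zeta_N}|\Gamma_{\zeta_N}(s)-s|=O(1/N).
\label{H}
\end{equation}

\begin{theorem}\label{main}
Let $\beta>1$, $d\ge1$ and $t_0<1$. Take $\zeta=\mu$, or $\zeta=\zeta_N$
satisfying \eqref{H}. For all $n,k\ge1$ there are $C$ and $N_0$ such that
\[
\Big|\,\av{D_{x_1}^{A_1}\cdots D_{x_n}^{A_n}}
-\sum_{\text{\rm graphs of order}\,<\,k}\text{\rm value}\,\Big|\le C N^{-k}
\]
for all $N\ge N_0$, $L\ge3$, $t\in[0,t_0]$, all sites and pairs, and almost every
tree. A graph of order $j$ has value $O(N^{-j})$, with the same uniformity.
\end{theorem}

Now remove the source and consider the ordinary Hamiltonian
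\begin{equation}
\sqrt t\,\sum_eH_e(\sigma)+\sqrt{1-t}\,H_{\rm SK}(\sigma).
\label{ord}
\end{equation}
Here $H_{\rm SK}$ acts on all $NL^d$ spins. Its covariance is $\beta^2NL^d/2$
times the square of the global overlap. Let $f_N$ be the limit of
$(NL^d)^{-1}\E\log Z$ as $L\to\infty$ at fixed $N$. With $\cF$ the free energy of
\eqref{model}, define
\begin{gather*}
\cP_{N,L}(\zeta)=\frac{\cF}{NL^d}-(1-t)\,\theta(\zeta),\\
\mathcal L_\zeta(\kappa)=\beta^2\int_0^\kappa d\kappa'\int
\big[\chi(1-\kappa'\beta^2\chi)^{-1}\big]^{A;A}\,d\zeta(q_A).
\end{gather*}
The second quantity is the normalized trace of $-\log(1-\kappa\beta^2\chi)$.

\begin{theorem}\label{state}
Let $\beta>1$, $d\ge1$ and $0<t<1$. Then $f_N$ exists and equals
$\lim_L\min_\zeta\cP_{N,L}(\zeta)$. For any $L_N\ge3$, any minimizers $\zeta_N$ of
$\cP_{N,L_N}$ satisfy \eqref{H}. They solve the equation of state to all orders:
the sum of the one-point graphs of order less than $k$ is $O(N^{-k})$. In
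particular, for $\zeta_N$-almost every $s=q_A$,
\begin{equation}
s=\Gamma_{\zeta_N}(s)+\frac1{2N}\sum_{B,E}W_3^{ABE}\,G_{xx}^{B;E}+O(N^{-2}).
\label{eos}
\end{equation}
Moreover,
\begin{equation}
f_N=\cP(\mu)-\frac1{4N}\int_{[-\pi,\pi]^d}
\mathcal L_\mu\big(t\widehat K(\vec p)\big)\frac{d^dp}{(2\pi)^d}+o(1/N).
\label{oneloop}
\end{equation}
\end{theorem}

\section{The propagator}

\begin{proposition}\label{prop}
For $\zeta$ in a weak neighbourhood of $\mu$ and $\kappa\in[0,t_0]$, the matrix
$1-\kappa\beta^2\chi$ has an inverse whose norm is uniformly bounded. Hence
$\|\Xi_{xy}\|\le Ce^{-c\,{\rm dist}(x,y)}$, uniformly in $L$ and $t\le t_0$.
\end{proposition}

We first treat $R$ steps of RSB, with bounds independent of $R$. Take
$q_r=(r+1)/(R+1)$ for $0\le r\le R$, and $0<p_0<\dots<p_{R+1}=1$. Let $\chi$ be
computed with the function $\zeta_R$ that vanishes on $[0,q_0)$ and equals
$p_{r+1}$ on $[q_r,q_{r+1})$. Multiply matrices using the box sizes $p_j$. Assume
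that
\begin{equation}
1-t_0\sup\Gamma_{\zeta_R}'\ge\lambda_0>0 .
\label{gap}
\end{equation}

\subsection{Kernels}

We recall the parametrization and the transform of \cite{DCT}. Write $a\cap b=r$
if $q_{ab}=q_r$, and $a\cap a=R+1$. Let $A=\{a,b\}$ and $B=\{c,d\}$ have levels
$r$ and $s$. If $r=s$ and, after relabelling, $u=a\cap c>r$ and $v=b\cap d>r$,
the entry is written $M^r_{uv}$. Otherwise it is written $M^{rs}_j$, where $j$ is
the largest cross-overlap. Put $M^r_{ur}=M^r_{ru}=M^{rr}_u$ and $M^{rs}_{-1}=0$.
With $\nabla$ the backward difference, the Replicon and the
Longitudinal-Anomalous (LA) kernels are
\begin{equation}
\widehat M^r_{kl}=\sum_{u\ge k,\,v\ge l}p_up_v\nabla_u\nabla_vM^r_{uv}\quad(k,l>r),
\qquad
\widehat M^{rs}_k=\sum_{j\ge k}p_j\,2^{1\{j>r\}+1\{j>s\}}\nabla_jM^{rs}_j .
\label{rft}
\end{equation}
The entries are recovered by taking differences in $k$ and $l$, dividing by the
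weights, and summing. Let $\Lambda_k$ and $\rho_k$ be the diagonal matrices
\[
\Lambda_k(r)=\widehat M^r_{\max(k,r+1),\,r+1},\qquad
\rho_k(r)=\begin{cases}p_{r+1}-p_r,&r<k-1,\\ 2p_{r+1}-p_r,&r=k-1,\\
2(p_{r+1}-p_r),&r\ge k.\end{cases}
\]
In a product $MM'$ the Replicon kernels multiply, and the LA kernel is
\begin{equation}
\Lambda_k\widehat M'_k+\widehat M_k\Lambda'_k-\tfrac14\widehat M_k\,\rho_k\,\widehat M'_k .
\label{prod}
\end{equation}

This is the result of \cite{TDK,DCT}, and it can be checked quickly. The entries
of a product are polynomials in the $p_j$, so it suffices to consider large
integer ratios $p_j/p_{j+1}$. The matrices $P_j=(1\{a\cap c\ge j\})$ have common
eigenspaces, indexed by $k$, with eigenvalues $p_j1\{j\ge k\}$. Let $V_rf(a)$ be
the sum of $f$ over the pairs of level $r$ containing $a$. Then
\[
M=\bigoplus_r\sum_{u,v>r}(\nabla_u\nabla_vM^r_{uv})\,P_u\otimes P_v
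+\frac14\sum_{r,s,j}2^{1\{j>r\}+1\{j>s\}}(\nabla_jM^{rs}_j)\,V_r^*P_jV_s .
\]
For $g$ in the $k$-th eigenspace, the first term multiplies $V_r^*g$ by
$\Lambda_k(r)$, and $V_sV_r^*g=-\delta_{rs}\rho_k(r)g$. This gives \eqref{prod}.

Put $\ell_k=1/(R+1)$ for $1\le k\le R$, and $\ell_0=\ell_{R+1}=1$, so that
$\sum\ell_k\le3$. An entry of $\chi$ is obtained from $\tanh$ by taking products
and applying transition operators of $X$. These operators preserve uniform bounds
on two derivatives. On such functions they differ from the identity by $O(1/R)$
over one step. Therefore \emph{changing an index of an entry of $\chi$ by one,
within $[0,R]$, changes the entry by $O(1/R)$}. We call such a dependence
Lipschitz. Summation by parts in \eqref{rft}, where the weights are monotone and
at most $4$, shows that $\widehat\chi^{rs}_k$ and
$\widehat\chi^r_{\max(k,r+1),r+1}$ are bounded and Lipschitz in $r$.

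\subsection{The Replicon sector}

Let $\mathcal G_j$ be generated by $X$ up to time $q_j$, and let
$\mathcal G_{R+1}$ also contain the spin $\sigma$. Put
$m_j=\E[\sigma|\mathcal G_j]$ and, for fixed $r$, $g_u=\E[m_u^2|\mathcal G_r]$. By
conditional independence, $\chi^r_{uv}=\E g_ug_v-(\E m_r^2)^2$. Hence
\[
\widehat\chi^r_{kl}=\E\,a_ka_l,\qquad a_k=\sum_{u\ge k}p_u\nabla g_u .
\]
We have $0\le\nabla g_u\le C\ell_u$, and \eqref{ito} gives
$a_k\le a_{r+1}=\Phi''(q_r,X_{q_r})$. For $M=1-\kappa\beta^2\chi$, it follows from
\eqref{gap} that $\widehat M^r_{kl}\ge\lambda_0$.

The differences of $\widehat M^r_{kl}$ between $k$ and $k+1$ are $O(p_k\ell_k)$,
and its mixed differences are $O(p_k\ell_kp_l\ell_l)$. The same then holds for
$1/\widehat M^r_{kl}$, extended by zero at the index $R+2$. The inverse double
transform of this kernel is therefore bounded.

\subsection{The LA sector}

Let $Y^r_j=\E[m_r\sigma|\mathcal G_j]$, and let $Y^r_{-1}$ be its mean. Condition
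on the path common to the two replicas that realize the cross-overlap $j$. The
two pairs become independent, so $\chi^{rs}_j={\rm Cov}(Y^r_j,Y^s_j)$. Thus
\[
\widehat\chi^{rs}_k=\sum_{j\ge k}p_j\,
\E\big[2^{1\{j>r\}}\nabla Y^r_j\cdot2^{1\{j>s\}}\nabla Y^s_j\big]
\]
is a positive semidefinite matrix in $r,s$. By \eqref{prod}, the LA kernel $F_k$
of $M^{-1}$ must solve
\begin{equation}
B_kF_k=\kappa\beta^2\widehat\chi_k\Lambda_k^{-1},\qquad
B_k=\Lambda_k+\tfrac14\kappa\beta^2\widehat\chi_k\rho_k .
\label{dyson}
\end{equation}
The weights $\rho_k$ are positive, with total mass at most $2$. On $L^2(\rho_k)$
the operator $B_k$ is self-adjoint and at least $\lambda_0$. If $B_kf=g$, then
$f=\Lambda_k^{-1}(g-\frac14\kappa\beta^2\widehat\chi_k\rho_kf)$. This shows that
$B_k^{-1}$ is bounded in the supremum norm, and that $F^{rs}_k$ is bounded and
Lipschitz in $r$.

Now subtract the equations \eqref{dyson} for $k$ and $k+1$. The differences of
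$\Lambda_k$ and of $\widehat\chi_k$ are $O(p_k\ell_k)$. As measures on the levels,
\[
\rho_k-\rho_{k+1}=p_k(\delta_{k-1}-\delta_k),
\]
with $\delta_{-1}=0$. Tested against a bounded Lipschitz function, this is also
$O(p_k\ell_k)$. Hence $F_k-F_{k+1}=O(p_k\ell_k)$, including $k=R+1$ with
$F_{R+2}=0$. The inverse transform of $F$ is bounded. So $M$ has a right inverse
with bounded entries, and in a finite-dimensional algebra this is an inverse.

\subsection{The limit $R\to\infty$}

The bound depends only on $\beta$ and $\lambda_0$. By compactness it persists when
$p_0=0$ or when some $p_j$ coincide. Given $\zeta$, take $p_0=0$ and
$p_r=\zeta(q_{r-1})$, and round every overlap up to the grid. By \eqref{boxes},
this maps the $R$-step algebra homomorphically into that of section 1.3. The image
of the $R$-step matrix $\chi$ converges in norm to $\chi$. By Lemma \ref{lip} and
continuity, \eqref{gap} holds for $\zeta$ near $\mu$ and $R$ large. A limit of
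elements with uniformly bounded inverses is invertible.

The inverse is then analytic and uniformly bounded for $\kappa$ in a complex
neighbourhood of $[0,t_0]$. Substitute $\kappa=t\widehat K(\vec p)$. The Fourier
coefficients decay exponentially, and $\Xi_{xy}$ is their periodization. This
proves Proposition \ref{prop}.

\section{Large fields}

By Lemma \ref{lip}, for each $s\in[0,1]$ the equation
$\hat s=\Gamma((1-t)s+t\hat s)$ has a unique solution, and
\begin{equation}
(1-t)|\hat s-s|\le|\Gamma(s)-s|\le2|\hat s-s| .
\label{hat}
\end{equation}

\begin{proposition}\label{lock}
Suppose only that $\zeta_N\to\mu$ weakly. For every $\delta>0$ there is $c>0$ such
that, for $N$ large, given $q_{12}=s$,
\[
\big\langle1\{|Q^{12}_x-\hat s|>\delta\}\big\rangle\le e^{-cN},
\]
uniformly in $L$, $x$, $t\le t_0$ and $s\in[0,1]$.
\end{proposition}

\subsection{Two coupled replicas}

Following Talagrand, we treat two replicas as one system. For $u\in[-1,1]$ define
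the path
\[
\pi^u(m)=\begin{pmatrix}a+b&a\,{\rm sgn}\,u\\ a\,{\rm sgn}\,u&a+b\end{pmatrix},
\qquad a=\min(q(2m),|u|),\quad b=(q(m)-|u|)_+ .
\]
In words, a slice $dr$ of variance with $r<|u|$ is \emph{shared} by the two
replicas, up to the sign of $u$, and has parameter $\zeta(r)/2$. A slice with
$r>|u|$ is independent in the two replicas and has parameter $\zeta(r)$. Since
$(a+b)^2=a^2+(q^2-u^2)_+$, the Hilbert--Schmidt norm satisfies
\begin{equation}
|\pi^u(1)|^2-\int_0^1|\pi^u|^2\,dm=2\Big(1-\int_0^1q^2\,dm\Big).
\label{theta}
\end{equation}

\begin{lemma}\label{rearr}
Give each spin $i$ the two-replica path $\beta^2\sum_jw_{ij}\pi^{u_j}$, with
$w_{ij}\ge0$. Then $[f_1(h^1)+f_2(h^2)]\le[f_1]+[f_2]$, where on the right spin $i$
has the path $\beta^2\sum_jw_{ij}\,q$. This remains true if, for some spins, the
slices $r<r_0$ are omitted on both sides.
\end{lemma}

\begin{proof}
We may take $\zeta$ to be a step function. An independent slice acts separately on
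$f_1$ and $f_2$. For a shared slice the Cauchy--Schwarz inequality gives
$T_{m/2}(f_1+f_2)\le T_mf_1+T_mf_2$. Each replica now receives all its slices with
their one-replica parameters, possibly out of order. Minkowski's inequality,
$T_{m',S'}T_{m,S}\le T_{m,S}T_{m',S'}$ for $m\le m'$, shows that sorting them
increases the result.
\end{proof}

\subsection{One site}

Take weights $w_0,\dots,w_{2d}\ge0$ with sum $1$ and $w_0\ge1-t_0$. Take
$u_0=s\in[0,1]$ and $u_j\in[-1,1]$, and put $\bar u=\sum w_ju_j$. For the path
$\beta^2\sum w_j\pi^{u_j}$ and $u\in[-1,1]$ define
\[
\Psi(\lambda)=\Big[\log\sum_{\sigma^1,\sigma^2}
e^{h^1\sigma^1+h^2\sigma^2+\lambda\sigma^1\sigma^2}\Big],\qquad
g=2\Phi(0,0)-\inf_\lambda\big(\Psi(\lambda)-\lambda u\big).
\]
The function $\Psi$ is continuous in the path, uniformly in $\lambda$, and
$\Psi(\lambda)\ge|\lambda|$. So $g$ is finite and jointly continuous in all its
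arguments, including $\zeta$. Each operator $T_{m,S}$ with $m\le1$ preserves the
inequality $\partial_\lambda^2f+(\partial_\lambda f)^2\le1$. Hence
\begin{equation}
g\ge\gamma+\tfrac12\big(u-\Psi'(0)\big)^2,\qquad\gamma:=2\Phi(0,0)-\Psi(0)\ge0,
\label{gain}
\end{equation}
where the sign of $\gamma$ comes from Lemma \ref{rearr}.

\begin{lemma}\label{site}
Let $\zeta=\mu$ and fix $t_1\in(t_0,1)$.
\begin{itemize}
\item[(i)] If $g=0$, then $u=\Gamma(\bar u)$.
\item[(ii)] If $s\le q_*$, then $|u-s|\le t_1\max_j|u_j-s|+C\sqrt g$.
\end{itemize}
\end{lemma}

\begin{proof}
For a single path $\beta^2\pi^v$, differentiation of the recursion gives
$\Psi'(0)=\Gamma(v)$. We claim that
\begin{equation}
\gamma=0\quad\Longrightarrow\quad\sum_jw_j\pi^{u_j}=\pi^{\bar u}.
\label{rigid}
\end{equation}
Together with \eqref{gain}, this gives (i).

To prove the claim, discard the indices with $w_j=0$ and approximate $\mu(r)$
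uniformly by a step distribution function $\zeta'$. The Cauchy--Schwarz step of
Lemma \ref{rearr} gives $\Psi(0)\le2\Phi_y(0,0)$, where the coefficient $y(r)$ is a
rearrangement of $\zeta'(r)$. Thus $Z(r)=\int_r^1(\zeta'-y)$ is nonnegative.
Interpolate linearly between $y$ and $\zeta'$. Formulas \eqref{ito} do not require a
monotone coefficient, and they give $\Gamma_\lambda'\ge c>0$ along the
interpolation. Integrating by parts and using that $Z$ is $1$-Lipschitz, we obtain
\begin{equation}
\Phi_{\zeta'}(0,0)-\Phi_y(0,0)
=\frac{\beta^2}2\int_0^1\!d\lambda\int_0^1(\zeta'-y)\,\Gamma_\lambda\,dr
\ge c'\int_0^1 Z\,dr\ge c''(\max Z)^2 .
\label{strict}
\end{equation}

Suppose first that $|u_i|<r_1<\min(|u_j|,q_*)$ for some $i,j,r_1$. Put
$m=\mu(r_1)/2$. Let $\omega(r)$ be the total weight of the indices whose slice $r$
has two-replica parameter at most $m$, and let $v=\int\omega$. In the limit
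$\zeta'\to\mu$,
\[
Z(v)=\int_0^1\mu(r)\,\omega(r)\,dr-\int_0^v\mu(r)\,dr .
\]
Just below $r_1$, index $j$ contributes to $\omega$ and index $i$ does not. So
$0<\omega<1$ on an interval where $\mu(r)$ is strictly increasing. Therefore
$Z(v)>0$, and $\gamma>0$.

Thus $\gamma=0$ forces the $|u_j|$ to be all equal, or all at least $q_*$. If $s=0$
they all vanish. Suppose $s>0$ and some $u_j<0$. The slices with $r<\min(s,q_*)$
then add up to a noise with correlation $\varrho$, $|\varrho|<1$. Split it into a
shared part of weight $|\varrho|$ and an independent part of weight $1-|\varrho|$.
The parameter of the latter is not doubled. Now $y$ lies below a rearrangement of
$\zeta'$, so $Z\ge0$, and $Z(0)$ stays positive in the limit. Again \eqref{strict}
gives $\gamma>0$. So the $u_j$ are all equal, or all lie in $[q_*,1]$, where $\pi^u$
is affine in $u$. This proves \eqref{rigid}.

For (ii), put $\epsilon=\max|u_j-s|$. Then
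$\|\pi^{u_j}-\pi^s\|_\infty\le C\epsilon$. The quantity $\Psi'(0)$ is the cascade
Gibbs average of $\sigma^1\sigma^2$. By \eqref{diff}, its second derivative along a
segment of paths is bounded by $C$ times the squared supremum norm of the
direction. Expanding around $\pi^s$ gives
\[
\Psi'(0)=\sum_jw_j\Gamma(u_j)+O(\epsilon^2).
\]
Since $\Gamma(s)=s$ and $u_0=s$, Lemma \ref{lip} yields
$|\Psi'(0)-s|\le t_1\epsilon$ when $\epsilon$ is below some $\epsilon_0>0$. Consider
the compact set where $\epsilon\ge\epsilon_0$ and $|\Psi'(0)-s|\ge t_1\epsilon$.
There $\gamma$ does not vanish, because \eqref{rigid} would give
$|\Psi'(0)-s|=|\Gamma(\bar u)-s|\le t_0\epsilon$. So $\gamma$ is bounded below on
this set, and $|\Psi'(0)-s|\le t_1\epsilon+C\sqrt\gamma$ everywhere. Now use
\eqref{gain}.
\end{proof}

\subsection{A ball in an arbitrary environment}

Let $S_n$ be the ball of radius $n$ around a given site, in the graph distance, and
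let $\mathcal E_n$ be the set of edges touching it. Fix a large $n_*$ and a small
$r_0\in(0,q_*)$. The edges of $\mathcal E_{n_*}$ and the spins of $S_{n_*+1}$ are
called \emph{inner}. An \emph{environment} consists of arbitrary fixed values of the
other $H_e$, and of arbitrary fixed fields on the other spins. The system \emph{in
this environment} is \eqref{model} with these data, the slices $r<r_0$ being omitted
from the source of the outer spins. We allow any $t_e\in[0,t_0]$.

By \eqref{diff}, for an inner edge,
\begin{equation}
\frac{\partial\cF}{\partial t_e}=-\frac Nd\Big(\theta+\frac{\beta^2}4\nu(D_e^2)\Big).
\label{guerra}
\end{equation}
Let $\cF^{(n)}$ be the free energy with $t_e$ set to zero on $\mathcal E_n$. For
$n\le n_*$ define the \emph{defect}
\[
\Delta_n=\frac{\cF^{(n)}-\cF}N-\frac\theta d\sum_{e\in\mathcal E_n}t_e .
\]
Then $0\le\Delta_n\le C_0(1+n)^d$.

Take two replicas, in possibly different environments, with the same inner
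couplings. Let their sources have the path $\beta^2\varepsilon_x\pi^s$. For a
possible overlap profile $u=(u_x)_{x\in S_{n_*+1}}$, let $\cF_{12}(u)$ be the free
energy of the pair under the constraints $Q_x^{12}=u_x$. Put
\[
U(u)=\big(\cF_{12}(u)-\cF_1-\cF_2\big)/N .
\]
Let $g_x(u)$ be the function $g$ of section 4.2 evaluated at $u_x$, with weight
$\varepsilon_x$ on $s$ and weight $t_e/2d$ on $u_e=(u_x+u_y)/2$ for each edge
$e=\{x,y\}$.

\begin{lemma}\label{two}
For $n\le n_*$ we have $U(u)\le\Delta_n^1+\Delta_n^2-\sum_{x\in S_n}g_x(u)$, where
the defects are those of the two environments.
\end{lemma}

\begin{proof}
For each $e\in\mathcal E_n$, interpolate between $H_e(\sigma^1)+H_e(\sigma^2)$ and
fields with path $\beta^2\pi^{u_e}/2d$ on the spins at its ends. Let $\mathbf Q_e$ be
the $2\times2$ overlap matrix between two samples of the pair. By the constraints,
the overlap matrix of a sample with itself is $\pi^{u_e}(1)$. By \eqref{diff} and
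\eqref{theta}, the derivative in the weight of $H_e$ is
\[
-\frac{2N\theta}d-\frac{\beta^2N}{4d}\,
\nu\big(|\mathbf Q_e-\pi^{u_e}(\alpha\wedge\alpha')|^2\big)\le-\frac{2N\theta}d .
\]
When these $H_e$ have been removed, the spins in $S_n$ are free. For $x\in S_n$, bound
the indicator of the constraint by $\exp\lambda_xN(Q_x^{12}-u_x)$ and optimize. The
site contributes at most $N(2\Phi(0,0)-g_x)$. Drop the other constraints and apply
Lemma \ref{rearr} to all the remaining spins. The total is at most
$\cF_1^{(n)}+\cF_2^{(n)}-N\sum_{x\in S_n} g_x$.
\end{proof}

Note that Lemma \ref{two} has no boundary term. We next turn it into a probability
bound. Concentration cannot be applied to the whole disorder, whose fluctuations grow
with $L$. This is the reason for introducing $r_0$.

\begin{lemma}\label{prob}
Given $n_*$ and $\delta>0$, one can choose $r_0$ and $c>0$ such that, for $N$ large and
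every value $s$ of $q_{12}$,
\[
\big\langle1\{U(Q^{12})<-\delta\}\big\rangle\le e^{-cN}.
\]
This holds uniformly for the systems in an environment. It also holds for the original
system, the two environments being then its outer couplings and the outer fields of the
two replicas at time $r_0$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $n_*$, but $C,C',c'$ do not depend on $r_0$. Put
$\eta=\mu(r_0)/3$, so that $2\eta\le\zeta_N(r_0)\le4\eta$ for $N$ large. Let $Y_u(r)$ be
the solution of the Parisi equation for the constrained pair, minus the two one-replica
solutions, evaluated along the diffusion of section 1.2(ii).

The conditional probability of $Q^{12}=u$ at time $1$ is $e^{Y_u(1)}\le1$. By It\^o's
formula, the drift of $Y_u$ is $-m/2$ times its rate of quadratic variation, where $m$ is
$\zeta(r)/2$ before $s$ and $\zeta(r)$ afterwards. For $r\ge r_0$ we have $m\ge\eta$, so
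$e^{\eta Y_u}$ is a supermartingale. Given the couplings and the paths up to $r_0$, the
probability of $Q^{12}=u$ is thus at most $e^{\eta Y_u(r_0)}$. There are polynomially many
profiles. It remains to show that, for each $u$, the event
\begin{equation}
Y_u(r_0)>NU(u)+N\delta/2
\label{bad}
\end{equation}
has exponentially small probability.

First give the inner couplings and the inner fields at time $r_0$ their driftless Gaussian
law, independently of the environments. As a function of the underlying standard Gaussians,
$Y_u(r_0)$ is $C\sqrt N$-Lipschitz. Its mean is within $C\eta N$ of $NU(u)$, because the
slices $r<r_0$ have parameters at most $4\eta$ and involve $O(N)$ spins. For small $\eta$,
\eqref{bad} therefore has probability at most $e^{-c'\delta^2N}$.

By Girsanov's formula, the true law of the paths on $[0,r_0]$ has density
$\exp\int\zeta(r)\,dF(r,h(r))$ with respect to the driftless law. The integral runs over at
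most three branches. Let $F^0$ be the solution obtained by deleting the inner couplings and
inner fields from the terminal condition. The density built from $F^0$ defines a law of the
kind just treated. Also
\[
|F-F^0|\le\Omega:=\sum_{e\ \rm inner}\|H_e\|_\infty
+\sum_{a=1,2}\ \sum_{i\ \rm inner}\ \sup_{r\le r_0}|h_i^a(r)|+CN .
\]
Integration by parts in $r$ bounds the ratio of the two densities by $e^{C\eta\Omega}$. Under
the Gaussian law, $\E e^{2C\eta\Omega}\le e^{C'\eta N}$. By the Cauchy--Schwarz inequality,
the true probability of \eqref{bad} is at most $\exp\frac12N(C'\eta-c'\delta^2)$. Since
$\mu(0)=0$, we can choose $r_0$ so that the exponent is negative.
\end{proof}

\subsection{The defect is small}

In this subsection constants do not depend on $n_*$, $\delta$ or $r_0$. Fix an environment.
By Lemmas \ref{two} and \ref{prob}, with probability $1-o(1)$,
\[
\sum_{x\in S_n}g_x(Q^{12})\le2\Delta_n+2\delta\qquad(n\le n_*).
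\]
Here we have used uniform continuity to evaluate $g_x$ at $\zeta=\mu$ and at $\min(s,q_*)$.
This is allowed because $s-\min(s,q_*)\to0$ in probability. Lemma \ref{site}(ii) gives
\[
|D_x|\le t_1\max_{{\rm dist}(x,y)\le1}|D_y|+C\sqrt{g_x}+o(1).
\]
For $x\in S_{n+1}$ iterate this $n_*-n$ times, square, and sum over $x$. Balls grow
polynomially, so for a fixed $\vartheta\in(t_1,1)$ and $N$ large,
\begin{equation}
\sum_{e\in\mathcal E_n}\nu(D_e^2)\le
C\Big(\sum_{j=1}^{n_*-n}\vartheta^j\Delta_{n+j}+(1+n)^d\vartheta^{n_*-n}+\delta\Big).
\label{cacc}
\end{equation}

Multiply the $t_e$ on $\mathcal E_n$ by $\lambda\in[0,1]$, and let $y(\lambda)$ be the defect of
$S_n$ in the resulting system. Then $y(0)=0$ and $y(1)=\Delta_n$. In that system the defect of
$S_{n+j}$ is $y(\lambda)+\Delta_{n+j}-\Delta_n$. Define $\Delta_l=2C_0(1+l)^d$ for $l>n_*$, and
$\overline\Delta_n=\sum_{j\ge1}(1-\vartheta)\vartheta^{j-1}\Delta_{n+j}$. Equations
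\eqref{guerra} and \eqref{cacc} give
\[
y'\le C\big(y+\overline\Delta_n-\Delta_n+\delta\big).
\]
By Gronwall's lemma, $\Delta_n\le(e^C-1)(\overline\Delta_n-\Delta_n+\delta)$. That is,
\[
\Delta_n\le a\,(\overline\Delta_n+\delta),\qquad a=1-e^{-C}<1 .
\]
Iterate this along a random walk with geometric steps, until the walk passes $n_*$. Each
intermediate integer is visited independently with probability $1-\vartheta$, and the overshoot
is an independent geometric variable. Hence, \emph{in every environment},
\begin{equation}
\Delta_n\le C\delta+C(1+n_*)^d\big(\vartheta+a(1-\vartheta)\big)^{n_*-n}.
\label{small}
\end{equation}

We can now prove Proposition \ref{lock}. Fix $n$ and $\delta'>0$. Choose $n_*$ large, then
$\delta$ small, then $r_0$ by Lemma \ref{prob}. Apply Lemmas \ref{two} and \ref{prob} to the
original system, and use \eqref{small}. For every $s\in[0,1]$, the sum $\sum_{x\in S_n}g_x$ is as
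small as we wish, outside an event of probability $e^{-cN}$. By Lemma \ref{site}(i) and
compactness,
\[
\big|Q_x-\Gamma\big((1-t)s+t(KQ)_x\big)\big|\le\delta'\qquad(x\in S_n).
\]
Since $\Gamma$ is $1$-Lipschitz, at the center of the ball
$|Q_x-\hat s|\le\delta'/(1-t_0)+2t_0^n$. This proves the proposition.

\section{The Dyson equations}

Assume for now that $\zeta_N\to\mu$ and $b_N\to0$. All estimates below are uniform in $L$,
$t\le t_0$, the sites and almost every tree. Constants may depend on the number of replicas
involved.

\subsection{Removing one spin}

Up to a function of $q_A$, the covariance of the Hamiltonian \eqref{model} between the two
replicas of $A=\{a,b\}$ is
\[
\tfrac N2\,D^A\cdot\cK D^A+\beta^2q_A\sum_j\sigma_j^a\sigma_j^b .
\]
Functions of $q_A$ and constant diagonal terms drop out of $\partial_\lambda\av f$, because
$\sum_a1=0$.

Let $i$ be a spin at $x$, and replace $D$ by $D'=D-z_i\delta_x/N$ in this expression. The result
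describes a model in which the couplings of spin $i$ are deleted. Spin $i$ has a source of strength
$1$, and the other sources remain positive. Call its average $\av{\cdot}'$. Given the tree, spin $i$
is independent of the others and has the law $\E_0$.

Interpolate linearly between the two covariances. By \eqref{diff}, the $k$-th derivative of
$\av f$ is $\av{fc^k}$, where
\begin{equation}
c=\sum_Ac_A,\qquad c_A=z_i^A(\cK D)_x^A-\frac{\cK_{xx}}{2N}(z_i^A)^2 .
\label{cav}
\end{equation}
Since $c_A$ is bounded, averages of a nonnegative function of finitely many replicas are comparable,
up to constants, along the interpolation. Taylor remainders are therefore controlled, through
H\"older's inequality, by
\[
M_k=N^{-k/2}+\mathop{\rm ess\,sup}\av{|D_x^A|^k}.
\]

\subsection{Moments}

Let $f=(D_y^E)^{2k-1}$. By symmetry $\av{D_x^Af}=\av{z_i^Af}$. Replace $D$ by $D'$ in $f$, at a cost
$O(M_{2k-2}/N)$, and expand to first order around $\av{\cdot}'$.

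The term of order zero is $O(b_NM_{2k-1})$, and the remainder is $O(M_{2k+1})$. In the term of order
one, write $c_A=z_i^A(\cK D')^A_x+O(1/N)$ and use $\E_0z^Az^B=\chi^{A;B}+O(b_N^2)$. Returning from
$\av{\cdot}'$ to $\av{\cdot}$ and from $D'$ to $D$ produces errors of the same sizes. We get
\[
\big\langle[(1-\cK\chi)D]_x^A\,f\big\rangle=O\big(b_NM_{2k-1}+M_{2k-2}/N+M_{2k+1}\big).
\]
Apply $\Xi$, whose kernel is summable by Proposition \ref{prop}, with the replicas of $E$ passive.
Then set $(x,A)=(y,E)$. This bounds $M_{2k}$ by the same right side.

Proposition \ref{lock} and \eqref{hat} give $M_{2k+1}\le\delta M_{2k}+Ce^{-cN}$, for any $\delta>0$ and
$N$ large. By H\"older's and Young's inequalities,
\begin{equation}
M_{2k}\le C_k\,(b_N^2+1/N)^k .
\label{mom}
\end{equation}
The same expansion with $f=1$ gives
\begin{equation}
\big\langle[(1-\cK\chi)D]_x^A\big\rangle=W_1^A+O(b_N^2+1/N).
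\label{mean}
\end{equation}

\subsection{All orders}

Assume now \eqref{H}, so that $M_k=O(N^{-k/2})$. Introduce auxiliary centered Gaussian fields
$(\xi_x^A)_x$ with covariance $\cK/N$, independent for distinct $A$ and independent of everything else.
Put
\[
\phi=\cK D+\xi .
\]
This random variable takes the place of the Hubbard--Stratonovich field. Its $k$-th moments are
$O(N^{-k/2})$.

Write $\phi_x\cdot z=\sum_A\phi_x^Az^A$. Exponentials are understood as power series. The sign $\simeq$
means that, for every $k$, the two sides differ by $O(N^{-k})$ when truncated at a sufficiently high
degree in $\phi$, $D$ and $1/N$. Define the series
\[
W(\phi)=\log\E_0e^{\phi\cdot z}=\sum_{k\ge1}\frac{W_k\cdot\phi^{\otimes k}}{k!},\qquad
\E_\phi\,g=e^{-W(\phi)}\,\E_0\big[g\,e^{\phi\cdot z}\big].
\]

\begin{lemma}\label{dec}
Let $g$ be a bounded function of the tree and of finitely many replicas of a spin $i$ at $x$. Let $P$ be
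a polynomial in $\phi$, whose coefficients are bounded functions of the tree and of the other spins. Then
$\av{gP}\simeq\av{(\E_{\phi_x}g)\,P}$.
\end{lemma}

\begin{proof}
Wick's formula for $\xi$ holds under replica sums, since they commute and give mass one to a single
replica. Order by order it gives the Gaussian shift
\[
\E_\xi\big[P(\phi)\,e^{-\phi_x\cdot z_i}\big]=e^{-c}\;\E_\xi P(\cK D'+\xi),
\]
with $c$ as in \eqref{cav}. Taylor's formula and \eqref{mom} give $\av{fe^{-c}}\simeq\av f'$ for bounded
$f$. Consequently
\[
\big\langle(g-\E_0g)\,P\,e^{-\phi_x\cdot z_i}\big\rangle\simeq
\big\langle(g-\E_0g)\,P(\cK D'+\xi)\big\rangle'=0 .
\]
This holds on every finite tree, and can be summed over replicas. So it remains true when $g$ is a power
series in $\phi$, with $\E_0$ acting at fixed $\phi$. Apply it to
$(g-\E_{\phi_x}g)\,e^{\phi_x\cdot z_i}$, whose $\E_0$ average is zero.
\end{proof}

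Take $g=z_i^A$ in Lemma \ref{dec}, average over the spins of a site, and integrate by parts in $\xi$. For
a polynomial $P$ in $\phi$ alone this gives
\[
\av{\phi_x^AP}\simeq\sum_y\cK_{xy}
\Big\langle\frac1N\frac{\partial P}{\partial\phi_y^A}+\partial_AW(\phi_y)\,P\Big\rangle .
\]
Let $V$ be $W$ without its quadratic term. Move that term to the left and apply $\Xi$. We obtain the Dyson
equations
\begin{equation}
\av{\phi_x^AP}\simeq\sum_y\sum_BG_{xy}^{A;B}
\Big\langle\frac1N\frac{\partial P}{\partial\phi_y^B}+\partial_BV(\phi_y)\,P\Big\rangle .
\label{sd}
\end{equation}
The errors remain uniform in $L$, because $\sum_y\|G_{xy}\|$ is bounded.

Give $\phi$ the weight $1/2$, and give $1/N$ and $W_1$ the weight $1$. A term of weight $w$ is $O(N^{-w})$.
The first term on the right of \eqref{sd} keeps the weight and lowers the degree by two. The others raise
the weight by at least $1/2$. So finitely many iterations determine any moment of $\phi$ up to $O(N^{-k})$.

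Each iteration joins one leg, by a line $G/N$, to another existing leg or to a new vertex $NW_j$. This is
the recursion that generates Wick's expansion. The moments of $\phi$ are therefore those of a Gaussian field
of covariance $G/N$ with interaction $\exp N\sum_yV(\phi_y)$, vacuum components being omitted.

Finally let $J$ be a formal source on finitely many $(x,A)$. A Taylor coefficient of
$e^{NJ\cdot D}=\prod_x\prod_{i\in x}e^{J_x\cdot z_i}$ is a sum of polynomially many terms, each involving a
bounded number of spins. Apply Lemma \ref{dec} to these spins one after another:
\[
\av{e^{NJ\cdot D}}\simeq\Big\langle\exp N\sum_x\big(W(\phi_x+J_x)-W(\phi_x)\big)\Big\rangle .
\]
Inserting the expansion of the moments of $\phi$, and shifting the Gaussian field, turns the right side into
\[
e^{\frac N2J\cdot\chi\Xi J}\;\E\exp N\sum_xV\big(\psi_x+(\Xi J)_x\big).
\]
Here $\psi$ is a formal Gaussian field of covariance $G/N$, and vacuum components are again omitted.
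Differentiating in $NJ$ gives the rules of section 2. Every component is attached to an external point and
every line decays exponentially, so a graph of order $j$ is $O(N^{-j})$. This proves Theorem \ref{main}.

\section{The equation of state}

We use the Parisi formula in the following form. Take many copies of a fixed finite Ising system with an
arbitrary Hamiltonian. Couple all their spins by $\sqrt a\,H_{\rm SK}$, and add a source with path
$a'\beta^2q$. Then the free energy per spin converges to
\begin{equation}
\inf_{q'}\big\{\psi(aq'+a'q)-a\,\theta(q')\big\}.
\label{pf}
\end{equation}
Here $q'$ runs over the quantile functions of measures on $[0,1]$, and $\psi(q)$ is the free energy per spin
of one copy in the source $\beta^2q$. This is \cite[Theorem 1.1]{CM} for a covariance proportional to the
squared trace of the overlap matrix; the one-spin case is in \cite{MP}. The matrix paths of \cite{CM} may be
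taken scalar and bounded by one. Indeed, replacing a path by its largest eigenvalue, and then truncating it,
can only improve the variational expression.

\paragraph{The variational formula.}
Cut the lattice into cubes of side $l$ by deleting edges, and round the couplings in each cube to finitely
many values with rational probabilities. For large $l$ and fine rounding, this changes the free energy per
spin of \eqref{ord} by an arbitrarily small amount. The same is true of $\cP_{N,L}$, uniformly in $\zeta$. By
the law of large numbers, all but a vanishing fraction of the cubes can be grouped into identical finite
systems. The operation $[\,\cdot\,]$ is additive over uncoupled cubes. So \eqref{pf}, with $a=1-t$ and
$a'=0$, shows that $f_N$ exists and equals $\lim_L\min\cP_{N,L}$.

By \eqref{guerra},
\begin{equation}
\cP_{N,L}(\zeta)=\cP(\zeta)-\frac{\beta^2}4\int_0^t\nu_{t'}(D_e^2)\,dt' .
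\label{sum}
\end{equation}
In particular $\min\cP_{N,L}\le\cP(\mu)$.

\paragraph{Convergence of the minimizers.}
We have $Q\cdot KQ\le Q\cdot Q$, with equality for identical configurations. By Gaussian comparison, $\cF$ is
at least the free energy of independent SK models, one at each site, in the same source. Let $q$ be a limit
point of the quantile functions of $\zeta_N$. Formula \eqref{pf}, for one spin with $a=t$ and $a'=1-t$, gives
\[
\cP(\mu)\ge\inf_{q'}\Big\{\cP\big(tq'+(1-t)q\big)+\frac{\beta^2}4t(1-t)\int_0^1(q'-q)^2\,dm\Big\}.
\]
The infimum is attained, and $\mu$ is the only minimizer of $\cP$. So $q'=q$ is the quantile function of $\mu$.
Thus $\zeta_N\to\mu$.

\paragraph{Stationarity.}
Let $\overline Q(s)=\av{Q^{12}_x}$ given $q_{12}=s$. It equals $\E|\nabla F(s,h(s))|^2/NL^d$ and is continuous in
$s$. Differentiating the Parisi equation in its coefficient gives the first variation of $\cP_{N,L}$,
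\[
\tfrac12(1-t)\beta^2\int_0^1\delta\zeta(r)\,\big(\overline Q(r)-r\big)\,dr .
\]
Every point of the support of $\zeta_N$ therefore minimizes $s\mapsto\int_s^1(\overline Q(r)-r)\,dr$. Also
$\overline Q(0)=0$ by spin-flip symmetry, and $\overline Q(1)<1$. Hence $\overline Q(s)=s$ on the support, that is,
\begin{equation}
\av{D_x^A}=0 .
\label{zero}
\end{equation}
Proposition \ref{lock} now gives $\hat s-s\to0$ uniformly on the support. By \eqref{hat}, $b_N\to0$. Then
\eqref{mean} and \eqref{zero} give $b_N\le C(b_N^2+1/N)$, so that $b_N=O(1/N)$.

Thus \eqref{H} holds. Theorem \ref{main} applied to \eqref{zero} is the equation of state to all orders. To get
\eqref{eos}, write $0=\av{D^A_x}\simeq\av{\partial_AW(\phi_x)}$. Here $\av\phi=0$ and
$\av{\phi\phi}=G/N+O(N^{-2})$, while the higher moments are $O(N^{-2})$.

\paragraph{The free energy.}
Choose $L_N\to\infty$ such that $|f_N-\min\cP_{N,L_N}|\le N^{-2}$. Theorem \ref{main} gives
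$\av{DD}=\chi\Xi/N+O(N^{-2})$ for all $t'\le t$. For both $\zeta=\mu$ and $\zeta=\zeta_N$, \eqref{sum} becomes
\[
\cP_{N,L_N}(\zeta)=\cP(\zeta)-\frac1{4NL_N^d}\sum_{\vec p}\mathcal L_\zeta\big(t\widehat K(\vec p)\big)+O(N^{-2}).
\]
The functions $\mathcal L_{\zeta_N}$ are analytic and uniformly bounded near $[0,t]$. Their Taylor coefficients at
$0$ are finite combinations of cascade averages of continuous functions, so they converge to those of
$\mathcal L_\mu$. By Vitali's theorem, $\mathcal L_{\zeta_N}\to\mathcal L_\mu$ uniformly on $[0,t]$.

The choice $\zeta=\mu$ gives the upper bound in \eqref{oneloop}. The choice $\zeta=\zeta_N$, together with
$\cP(\zeta_N)\ge\cP(\mu)$, gives the lower bound. This proves Theorem \ref{state}.

\section{Conclusion}

For the model \eqref{model} at $\beta>1$, with source $\zeta=\mu$ of fixed positive strength, a correlation
function of local overlaps is obtained to any order in $1/N$ in three steps:

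\begin{itemize}
\item[(i)] compute the vertices as cumulants of one spin on Parisi's tree;
\item[(ii)] obtain the propagator by inverting the Replicon kernel and solving \eqref{dyson} in the LA sector;
\item[(iii)] sum the graphs of section 2, using the box sizes \eqref{boxes}.
\end{itemize}

Omitting the graphs of order $k$ and higher makes an error $O(N^{-k})$. The bound does not depend on $L$, so it
survives the thermodynamic limit at fixed $N$.

The series is shown to be asymptotic; we do not claim that it converges. Our constants are not uniform as
$\varepsilon\to0$, and the theorems do not decide whether RSB persists in a given dimension without a source or an
infinite-range coupling. They do show that the graphs whose infrared behaviour is studied in that limit are the
actual expansion coefficients of a system of Ising spins.

\end{document}
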